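# One Neuron Determines the Prompt: Identifiability of the Infinite-Width Limit of an Attention Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

When the infinite-width limit of a network is Gaussian, the law of one neuron retains a single number about the input, its variance. Sakai, Karakida and Imaizumi showed that an attention layer with finitely many heads and $1/\sqrt n$-scaling has a non-Gaussian limit. We ask how much of the input this limit retains. We prove that, for every prompt of at least two linearly independent tokens, the law of one output coordinate at one position determines the number of tokens, their entire Gram matrix up to reordering, and the number of heads. No genericity assumption is needed, and linear independence cannot be dropped. For $s$ tokens and a given architecture, $s(s+1)+1$ values of the characteristic function suffice, and recovery is Hölder stable on compact sets. The proof continues the characteristic function analytically and reads the prompt from the monodromy of its exponential components.

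## 1 Introduction

Infinite-width limits describe a random network by a few tractable random variables. In neural network Gaussian processes [Nea96] and Tensor Programs [Yan19], a preactivation converges to a centered Gaussian. Its marginal law therefore says very little about the input, and the information has to be sought in covariances across inputs or positions.

Attention behaves differently. Sakai, Karakida and Imaizumi [SKI25] identified the limit of an attention layer with finitely many heads and standard scaling. The scores remain random, and an output coordinate is Gaussian only conditionally on them. The law of one neuron is thus a nontrivial mixture, which leads to an inverse question:

> Which features of the prompt, and of the layer, can be recovered from the law of a single neuron?

One might expect a substantial loss. The tokens affect this law only through a scalar random variance, which averages over heads and over all pairs of tokens. Comparable one-dimensional summaries, such as the distribution of pairwise distances, determine generic point configurations but not all of them [BK04].

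We show that only the labeling of the tokens is lost. The paper makes three contributions.

- *Complete identifiability.* The law of one neuron determines the number of heads, the number of tokens and the Gram matrix up to permutation, for all positive definite Gram matrices (Theorem 3.1 and Example 3.1). The theorem also allows unrelated score and value covariances and recovers both.
- *Finitely many measurements.* A number of characteristic-function values quadratic in the sequence length gives Hölder-stable recovery (Corollary 3.2).
- *A proof by monodromy.* We construct operations on the characteristic function that are defined without knowledge of the prompt, yet act by moving the scores of individual tokens by multiples of $2\pi i$. They separate tokens even when norms and distances coincide.

### 1.1 Related Works

Yang [Yan19] obtained a Gaussian limit for attention under $1/n$-scaling, and Hron et al. [HBSN20] obtained one with infinitely many heads. The finite-head law studied here is due to [SKI25]. Zhu and Li [ZL26] have since extended it to deep Transformers, and Ageev and Ageeva [AA26] computed its connected four-point function. These works derive the law from the input. We know of no earlier result in the reverse direction.

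Softmax of a Gaussian vector has the logistic-normal law [AS80]. The joint law of all the weights determines that of the centered scores, as one sees by taking logarithms [CBGL24]. Here the weights are unobserved. Nikolaou et al. [NMC+25] recover prompts from full hidden states of a network with known weights, whereas we observe one scalar and average over the weights. The closest geometric result is the generic reconstruction theorem of Boutin and Kemper [BK04].

Several ideas in the proof have precedents. Rotating cones to compute the Stokes phenomenon of integrals over hyperplane arrangements is a standard method; see Glutsyuk and Sabot [GS10]. Lemma C.2 is a version, with branches of the logarithm attached, of the norm-square decomposition of a polytope [AG07, HK12]. Its sign argument comes from the theory of linear complementarity [SW78]. We prove the versions we need, including the degenerate cases.

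## 2 Preliminary

### 2.1 Notation and Setup

Write $[s]=\{1,\dots,s\}$ and $\mathbb N=\{0,1,\dots\}$. Let $\mathbf 1$ be the all-ones vector, $\mathbb R^s_0=\mathbf 1^\perp$, and $J$ the orthogonal projection onto $\mathbb R^s_0$.

**Definition 2.1 (Attention law).** Let $\theta=(H,s,\Sigma,K)$, where $H,s$ are positive integers and $\Sigma,K$ are $s\times s$ covariance matrices. With independent $p^{(h)}\sim N(0,\Sigma)$ and $v^{(h)}\sim N(0,K)$, put
$$Z_\theta=\frac1{\sqrt H}\sum_{h=1}^H\mathrm{SoftMax}(p^{(h)})^\top v^{(h)}.$$

This law arises as follows. Let the tokens $x^1,\dots,x^s\in\mathbb R^n$ be outputs of bounded pseudo-Lipschitz nonlinearities in a Netsor program, as in [SKI25]. Their limiting Gram matrix is $\Lambda_{jj'}=\lim_n n^{-1}(x^j)^\top x^{j'}$. Each head has fresh independent $n\times n$ matrices $W^{Q,h},W^{K,h},W^{V,h},W^{O,h}$. Their entries are i.i.d. centered Gaussians with respective variances $\sigma_Q^2/n,\sigma_K^2/n,\sigma_V^2/n,\sigma_O^2/n$, all positive. The output at position $i$ is
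$$\mathrm{out}^i=\frac1{\sqrt H}\sum_{h=1}^H\sum_{j=1}^s\mathrm{SoftMax}_j\bigl(p^{(h)}_{i,\cdot}\bigr)W^{O,h}W^{V,h}x^j,\qquad p^{(h)}_{i,j}=\frac{(W^{Q,h}x^i)^\top W^{K,h}x^j}{\sqrt n}.$$

**Fact 2.1** ([SKI25, Example 3.1]). As $n\to\infty$, each coordinate of $\mathrm{out}^i$ converges in distribution to $Z_\theta$ with
$$\Sigma=\sigma_Q^2\sigma_K^2\,\Lambda_{ii}\,\Lambda,\qquad K=\sigma_V^2\sigma_O^2\,\Lambda.\tag{1}$$

### 2.2 What One Neuron Retains in the Gaussian Regimes

Under $1/n$-scaling the attention weights become uniform, and the limit is $N(0,\mathbf 1^\top K\mathbf 1/s^2)$. With infinitely many heads the limit is $N(0,\mathbb E[a^\top Ka])$, where $a=\mathrm{SoftMax}(p^{(1)})$. In both regimes the $s(s+1)/2$ parameters of $\Lambda$ are reduced to one.

## 3 Main Theorem

### 3.1 Equivalent Parameters

The law of $Z_\theta$ is unchanged if the tokens are reordered or if a common random shift is added to all scores.

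**Definition 3.1.** Parameters $\theta$ and $\theta'$ are *equivalent* if $H=H'$, $s=s'$, and some permutation matrix $\mathsf P$ satisfies
$$K'=\mathsf PK\mathsf P^\top,\qquad J\Sigma'J=\mathsf P\,J\Sigma J\,\mathsf P^\top.$$

### 3.2 Statement

**Theorem 3.1.** *Let $s,s'\ge2$, and let $\Sigma,K,\Sigma',K'$ be positive definite. Then $Z_\theta$ and $Z_{\theta'}$ have the same law if and only if $\theta$ and $\theta'$ are equivalent.*

For the quantitative version, fix $H$, $s\ge2$, the position $i$ and the weight variances. Let $\varphi_\Lambda$ be the characteristic function of the limit given by (1).

**Corollary 3.2 (Stable recovery).** *There are real numbers $\lambda_1,\dots,\lambda_{s(s+1)+1}$ with the following property. For every compact set $\mathcal K$ of positive definite matrices there are $C,\gamma>0$ such that*
$$\min_{\mathsf P}\|\Lambda'-\mathsf P\Lambda\mathsf P^\top\|\le C\max_l|\varphi_\Lambda(\lambda_l)-\varphi_{\Lambda'}(\lambda_l)|^\gamma\qquad(\Lambda,\Lambda'\in\mathcal K).$$

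**Example 3.1 (Self-attention).** Suppose the weight variances are known, $s\ge2$, and $\Lambda$ is positive definite. By Theorem 3.1, the limiting law of one coordinate of $\mathrm{out}^i$ determines $H$, $s$, and $\Lambda$ up to permutation. It therefore determines the set of tokens up to an orthogonal transformation. Comparing $J\Sigma J$ with $JKJ$ also gives the squared norm $\Lambda_{ii}$ of the query token.

**Remark 3.1 (Positive definiteness cannot be dropped).** Given $\theta$ with $H\ge2$, index new tokens by $(j_1,\dots,j_H)\in[s]^H$. Give them the scores $\sum_hp^{(h)}_{j_h}$ and the values $H^{-1/2}\sum_hv^{(h)}_{j_h}$. The softmax factorizes, so one head on these $s^H$ tokens outputs exactly $Z_\theta$. The new covariances are singular. This example stays within (1): take the Gram matrix $H^{-1}\sum_h\Lambda_{j_hj_h'}$ and the query $(i,\dots,i)$, and multiply $\sigma_Q^2$ by $H$.

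## 4 Proof Sketch of Theorem 3.1

Put $G=K/H$, $Q(a)=a^\top Ga$, and
$$\Phi(t)=\mathbb E\exp\{-tQ(\mathrm{SoftMax}(p))\},\qquad p\sim N(0,\Sigma).$$
Conditioning on the scores gives
$$\mathbb Ee^{i\lambda Z_\theta}=\Phi(\lambda^2/2)^H.\tag{2}$$
The function $\Phi$ is an integral over the simplex against a density that is an analytic function of $\log a$. The proof has four steps.

1. *Split $\Phi$.* We write the simplex as a signed sum of cones based at critical points of $Q$ on its faces. This splits $\Phi$ into components of size $O(e^{-zt})$, where $z$ is a critical value. The splitting is unique, so $\Phi$ alone determines it (Appendices B.1, C.1 and C.2).

2. *Compute the monodromy.* Although $\Phi$ is entire, its components are multivalued. Continuing a component twice around $t=0$ changes it by an integral over the original simplex, with $\log a$ shifted by vectors in $2\pi i\mathbb Z^s$. The operation can therefore be iterated (Appendix C.3).

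3. *Recover the covariances.* A determinant of these operations keeps only the terms in which every critical point, and in particular every token, occurs. For large shifts, the growth and the phase of such a term identify the score covariance, and its moments identify $G$ (Appendices B.2 and C.4).

4. *Count the heads.* After $l$ double turns, a suitable top component of $\Phi^H$ is a polynomial in $l$ of degree exactly $H$ (Appendix C.5).

## 5 Discussion

The theorem concerns the law of a neuron over random initializations. Coordinates of one network share their scores, so they do not supply independent samples of this law.

Given $N$ independent samples of the limit, the empirical characteristic function has error $O_P(N^{-1/2})$ at each $\lambda_l$. By Corollary 3.2, minimum-distance estimation over $\mathcal K$ then recovers $\Lambda\in\mathcal K$ up to permutation with error $O_P(N^{-\gamma/2})$. Our proof does not give explicit values of $C$ or $\gamma$, and we do not claim an efficient algorithm. The estimate cannot be uniform in $H$, since the law becomes Gaussian as $H\to\infty$.

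## 6 Conclusion

For any finite number of heads, the non-Gaussian law of one attention neuron is a complete invariant of the geometry of a linearly independent prompt. The two Gaussian regimes reduce this invariant to one number. Our argument does not cover linearly dependent tokens, heads with different initialization variances, or several layers. In particular, it remains open to classify the coincidences of laws among singular Gram matrices.

## A Notation Summary

Throughout, $s\ge2$, the matrices $\Sigma$ and $G=K/H$ are positive definite, and $Q(a)=a^\top Ga$. Let $L$ be the Moore–Penrose inverse of $J\Sigma J$, so that $\ker L=\mathbb R\mathbf 1$. On the hyperplane $\mathbf 1^\top a=1$ we use the permutation-invariant measure $da=da_1\cdots da_{s-1}$.

The vector $\mathrm{SoftMax}(p)$ has density $\rho(\log a)$ on the simplex [AS80], where
$$\rho(\ell)=c\exp\bigl(-\tfrac12\ell^\top L\ell-\mathbf 1^\top\ell\bigr),\qquad\ell\in\mathbb C^s,$$
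and $c>0$ depends only on $L$.

We record branches of the logarithm by Laurent monomials $U^m=\prod_jU_j^{m_j}$, $m\in\mathbb Z^s$. Put $T_j=U_j^2$ and $U_*=\prod_jU_j$. For $\operatorname{Re}t>0$ define
$$\mathcal I[U^m](t)=\int_{\{\mathbf 1^\top a=1,\ (-1)^{m_j}a_j>0\ \forall j\}}\rho(\log|a|+i\pi m)\,e^{-tQ(a)}\,da,$$
and extend $\mathcal I$ linearly to $\mathbb C[U^{\pm1}]$.

These integrals converge because, for every $C$,
$$\rho\text{ is bounded on }\Bigl\{\ell:\sum_je^{\ell_j}=1,\ |\operatorname{Im}\ell|\le C\Bigr\}.\tag{3}$$
To see this, let $D=\max_j\operatorname{Re}\ell_j-\min_j\operatorname{Re}\ell_j$. Then $\operatorname{Re}(\ell^\top L\ell)\ge c_1D^2-C_1$ with $c_1>0$. Since $\max_j\operatorname{Re}\ell_j\ge-\log s$, we also have $-\operatorname{Re}\mathbf 1^\top\ell\le s(D+\log s)$.

The following properties are immediate:

- $\mathcal I[1]=\Phi$, and $\mathcal I[p]$ is entire in $t$ for $p\in\mathbb C[T^{\pm1}]$.
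- $\mathcal I[U_*^2\phi]=\mathcal I[\phi]$, because $\rho(\ell+2\pi i\mathbf 1)=\rho(\ell)$.
- $\mathcal I[U^m]=0$ if every $m_j$ is odd, because the domain is then empty.

## B Mathematical Tools

### B.1 Exponential Components

Let $\mathcal H$ be the algebra of holomorphic functions on the Riemann surface of $\log t$, and put $Mf(t)=f(e^{-2\pi i}t)$. For real $z$, let $\mathcal L_z$ consist of the $f\in\mathcal H$ for which $e^{zt}f(t)$ is bounded on $\{|t|\ge1,\ -\pi\le\arg t\le0\}$. Define $\bar{\mathcal L}_z$ in the same way using $0\le\arg t\le\pi$. Note that $\mathcal L_z\mathcal L_{z'}\subset\mathcal L_{z+z'}$, and likewise for $\bar{\mathcal L}_z$.

**Lemma B.1.** *The sums $\sum_z\mathcal L_z$ and $\sum_z\bar{\mathcal L}_z$ are direct.*

*Proof.* Suppose a finite sum of nonzero $f_z\in\mathcal L_z$ vanishes, and take the smallest $z$ that occurs. Then $e^{zt}f_z(t)$ is bounded on $\{|t|\ge1,\ \operatorname{Im}t\le0\}$ and is $O(e^{-\delta t})$ on the positive axis for some $\delta>0$.

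The conformal map $t\mapsto t+1/t$ turns it into a bounded holomorphic function $g$ on the lower half-plane with $\int_{\mathbb R}\log|g(x)|\,(1+x^2)^{-1}dx=-\infty$. A bounded holomorphic function with this property is zero [Gar81, Ch. II], a contradiction. The second sum is treated by reflection. ∎

Let $\Pi_z$ and $\bar\Pi_z$ be the projections of these two direct sums onto their summands. The operators $M,\Pi_z,\bar\Pi_z$ do not depend on $\theta$.

### B.2 Independence of Gaussian–Gamma Transforms

An *exponential polynomial* on $\mathbb R^s_0$ is a finite sum $P(\xi)=\sum_\mu R_\mu(\xi)e^{\mu^\top\xi}$ with distinct $\mu\in\mathbb R^s_0$ and complex polynomials $R_\mu$. Call it *admissible* if
$$g_P(\xi)=P(\xi)\prod_j\Gamma(-i\xi_j)$$
is bounded almost everywhere by $Ce^{C|\xi|}$ for some $C$.

**Lemma B.2.** *Let $P\not\equiv0$ be admissible. For almost every $\eta\in\mathbb R^s_0$ there is $\omega\in\mathbb C^s$ with $\operatorname{Im}\omega_j=-\log|\eta_j|$ such that the following holds. If $\eta_\tau=\tau\eta+O(1)$ in $\mathbb R^s_0$ and $\tau\to\infty$, then $\log|g_P(\eta_\tau)|=O(\tau)$ and*
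$$\frac{g_P(\eta_\tau+\xi)}{g_P(\eta_\tau)}\to e^{\omega^\top\xi}\qquad(\xi\in\mathbb R^s_0).$$
*For large $\tau$ this ratio is bounded almost everywhere by $Ce^{C|\xi|}$, with $C$ independent of $\tau$.*

*Proof.* For almost every $\eta$, all $\eta_j$ are nonzero, a unique exponent $\mu$ maximizes $\mu^\top\eta$, and the top homogeneous part of $R_\mu$ does not vanish at $\eta$. For small $\delta>0$, uniformly in $|\xi|\le\delta\tau$, we then have
$$P(\eta_\tau+\xi)\sim R_\mu(\eta_\tau+\xi)e^{\mu^\top(\eta_\tau+\xi)},\qquad|R_\mu(\eta_\tau+\xi)|\asymp\tau^{\deg R_\mu}.$$
For real $x$ with $|x|\to\infty$, Stirling's formula reads
$$\Gamma(-ix)\sim\sqrt{2\pi/|x|}\,\exp\bigl(-\tfrac\pi2|x|-i(x\log|x|-x)+\tfrac{i\pi}4\operatorname{sgn}x\bigr).$$
These estimates give $\log|g_P(\eta_\tau)|=O(\tau)$ and the bound for $|\xi|\le\delta\tau$. They also give the limit, with
$$\omega_j=\mu_j-\tfrac\pi2\operatorname{sgn}\eta_j-i\log|\eta_j|,$$
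since the factors $\tau^{-i\xi_j}$ cancel when $\sum_j\xi_j=0$. For $|\xi|>\delta\tau$, admissibility bounds the ratio by $Ce^{C(\tau+|\xi|)}\le Ce^{C'|\xi|}$. ∎

Fix $r\ge1$. A *template* is a pair $(L,A)$, of any size $s\ge2$, such that:

- $L$ is positive semidefinite with kernel $\mathbb R\mathbf 1$;
- $A\in\{0,1,2\}^{s\times r}$ has a zero in every column and at least one entry equal to $2$;
- the columns of $A$ together with $\mathbf 1$ span $\mathbb R^s$.

Two templates are equivalent if they differ by a permutation of $[s]$.

**Lemma B.3.** *Let $(L_\alpha,A_\alpha)$ be finitely many pairwise inequivalent templates, and let the $P_\alpha$ be admissible. If*
$$\sum_\alpha\mathbb E_{\xi\sim N(0,L_\alpha)}\bigl[e^{2\pi\xi^\top A_\alpha k}g_{P_\alpha}(\xi)\bigr]=0\qquad\text{for all }k\in\mathbb N^r,$$
*then every $P_\alpha$ vanishes identically.*

*Proof.* Discard the terms with $P_\alpha\equiv0$ and suppose some remain. Put
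$$q_\alpha(k)=2\pi^2k^\top A_\alpha^\top L_\alpha A_\alpha k,\qquad\eta^\alpha(k)=2\pi L_\alpha A_\alpha k.$$
The map $\eta^\alpha$ is onto $\mathbb R_0^{s_\alpha}$, so preimages of null sets are null. By a Gaussian shift, term $\alpha$ equals $e^{q_\alpha(k)}\,\mathbb Eg_{P_\alpha}(\xi+\eta^\alpha(k))$.

Take $\kappa\in(0,\infty)^r$ and $k_\tau=\lfloor\tau\kappa\rfloor$. For almost every $\kappa$, Lemma B.2 and dominated convergence show that, for each $m\in\mathbb Z^r$, term $\alpha$ at $k_\tau+m$ equals
$$e^{q_\alpha(k_\tau+m)}\,g_{P_\alpha}(\eta^\alpha(k_\tau))\,\bigl(c_\alpha\chi_\alpha(m)+o(1)\bigr).\tag{4}$$
Here $c_\alpha=\exp(\omega_\alpha^\top L_\alpha\omega_\alpha/2)\ne0$, and $\chi_\alpha(m)=\exp(\omega_\alpha^\top\eta^\alpha(m))$ is a character of $\mathbb Z^r$.

*Claim: if $\alpha\ne\beta$ and $q_\alpha=q_\beta$, then $\chi_\alpha\ne\chi_\beta$ for almost every $\kappa$.*

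The rank of $q_\alpha$ is $s_\alpha-1$, so the two templates have the same size $s$.

Suppose $s=2$. Then $q(k)=2\pi^2L_{11}(\delta^\top k)^2$, where $\delta$ is the difference of the rows of $A$ and $\|\delta\|_\infty=2$. Thus $q$ determines $L$ and $\pm\delta$, and hence the template up to equivalence. So this case does not occur.

Suppose $s\ge3$, and view the coordinates $\eta^\alpha_j$ as linear forms on $\mathbb R^r$. If $\chi_\alpha=\chi_\beta$, then
$$\Theta(\kappa):=\sum_j\log|\eta^\alpha_j(\kappa)|\,\eta^\alpha_j-\sum_j\log|\eta^\beta_j(\kappa)|\,\eta^\beta_j\in2\pi\mathbb Z^r.$$
If this holds on a set of positive measure, then by analyticity $\Theta$ is constant on an open set. Differentiating gives the identity of rational functions
$$\sum_j\frac{\eta^\alpha_j\otimes\eta^\alpha_j}{\eta^\alpha_j(\kappa)}=\sum_j\frac{\eta^\beta_j\otimes\eta^\beta_j}{\eta^\beta_j(\kappa)}.$$
On each side the forms are pairwise non-proportional, because $s\ge3$. Comparing poles and residues shows that the two families agree up to order.

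After a permutation, therefore, $L_\alpha A_\alpha=L_\beta A_\beta$. Now $q_\alpha=q_\beta$ gives $(A_\alpha-A_\beta)^\top L_\alpha A_\alpha=0$, so the columns of $A_\alpha-A_\beta$ are multiples of $\mathbf 1$. Every column of a template has minimum zero, so $A_\alpha=A_\beta$. The spanning condition then gives $L_\alpha=L_\beta$. This contradicts inequivalence and proves the claim.

Choose $\kappa$ outside all these null sets, and such that distinct forms among the $q_\alpha$ take distinct values at $\kappa$. Let $q$ be the form with the largest value, and let $I=\{\alpha:q_\alpha=q\}$. Divide the assumed identity at $k_\tau+m$ by
$$e^{q(k_\tau+m)}\max_{\alpha\in I}|g_{P_\alpha}(\eta^\alpha(k_\tau))|.$$
The terms outside $I$ become $O(e^{-\varepsilon\tau^2})$ for some $\varepsilon>0$. Along a subsequence independent of $m$, (4) yields $\sum_{\alpha\in I}\lambda_\alpha c_\alpha\chi_\alpha=0$ with $\max_\alpha|\lambda_\alpha|=1$. Distinct characters are linearly independent, so this is impossible. ∎

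## C Remaining Proofs

### C.1 Critical Vectors

Call $y\in\mathbb R^s$ *critical* if $w=Gy-\mathbf 1$ satisfies $y_jw_j=0$ for all $j$. For each $S\subset[s]$ there is exactly one critical vector with $y=0$ off $S$ and $w=0$ on $S$. A given $y$ arises in this way from $2^{\nu(y)}$ sets, where $\nu(y)=\#\{j:y_j=w_j=0\}$. Hence
$$\sum_y2^{\nu(y)}=2^s.\tag{5}$$

For critical $y\ne0$ we have $\mathbf 1^\top y=y^\top Gy>0$. Define its *level* $z=z(y)=1/\mathbf 1^\top y$, and put $o=zy$. Then $\mathbf 1^\top o=1$ and $Go=z(\mathbf 1+w)$, so
$$Q(o+v)=z+2z\,w^\top v+Q(v)\qquad(\mathbf 1^\top v=0).\tag{6}$$
Define $u(y)\in\{0,1,2\}^s$ by
$$u_j(y)=\begin{cases}0&y_j\ne0,\\1&y_j=w_j=0,\\2&w_j\ne0.\end{cases}$$
Let $\mathcal Y$ be the set of nonzero critical vectors with nonnegative entries. It contains the *vertices* $e_j/G_{jj}$, whose levels are $G_{jj}$.

**Lemma C.1.**

1. *For distinct critical $y,y'$, we have $y^\top w'+y'^\top w<0$. If they have the same level, both terms are negative.*
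2. *Every level is at most $z_*=\max_jG_{jj}$, and $G_{jj}=\max\{z(y):y\in\mathcal Y,\ u_j(y)<2\}$.*
3. *The vectors $u(y)$, $y\in\mathcal Y$, are distinct modulo $\mathbb R\mathbf 1$. If $A$ has them as its columns, then $(L,A)$ is a template.*

*Proof.* Part 1 follows from
$$Q(y-y')=-y^\top w'-y'^\top w,\qquad y^\top w'-y'^\top w=\mathbf 1^\top y'-\mathbf 1^\top y.$$

If $y\ne0$ and $w_j=0$, then (6) with $v=e_j-o$ gives $G_{jj}=z(y)+Q(e_j-o)$. Thus $G_{jj}\ge z(y)$, with equality only when $y$ is the $j$th vertex. This proves part 2.

The zero set of $u(y)$ is the support of $y$, which is nonempty and determines $y$. This gives distinctness. For the $j$th vertex, $2\cdot\mathbf 1-u(y)$ has $j$th entry $2$, and its other nonzero entries are at indices $l$ with $G_{ll}>G_{jj}$. These $s$ vectors are triangular, so they span $\mathbb R^s$. Finally, if $G_{jj}=z_*$, the $j$th vertex has $u_l=2$ for every $l\ne j$. ∎

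For a sign $\sigma$, define operators on Laurent polynomials in one variable by
$$E_\sigma U^m=U^m+U^{m-1},\qquad\bar E_\sigma U^m=U^m+U^{m+1}\qquad\text{if }(-1)^m=\sigma,$$
and by zero on the other monomials. Both are idempotents of rank one over $\mathbb C[T^{\pm1}]$. They have the same kernel, and $U\operatorname{ran}E_\sigma=\operatorname{ran}\bar E_\sigma$.

For critical $y$, including $y=0$, let $P_y$ be the tensor product whose factor in the variable $U_j$ is
$$E_{\operatorname{sgn}y_j}\ \text{ if }y_j\ne0,\qquad1-E_{-\operatorname{sgn}w_j}\ \text{ if }w_j\ne0,\qquad1\ \text{ otherwise}.$$
Define $\bar P_y$ in the same way from $\bar E_\sigma$.

**Lemma C.2.** $\sum_yP_y=\sum_y\bar P_y=1$.

*Proof.* Let $y\ne y'$. By Lemma C.1, after exchanging them if necessary, some $j$ has $y_jw'_j<0$. The $j$th factors of $P_y$ and $P_{y'}$ are then $E_\sigma$ and $1-E_\sigma$, so $P_yP_{y'}=P_{y'}P_y=0$.

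The module $\mathbb C[U^{\pm1}]$ is free of rank $2^s$ over $\mathbb C[T^{\pm1}]$, and $P_y$ has trace $2^{\nu(y)}$. By (5), $1-\sum_yP_y$ is an idempotent of trace zero, so it vanishes. The same argument applies to $\bar P_y$. ∎

For $y=0$ we have $w=-\mathbf 1$. The ranges of $P_0$ and $\bar P_0$ are spanned by monomials with all exponents odd, so $\mathcal I$ vanishes on them.

### C.2 Analytic Continuation

**Lemma C.3.** *Every $\mathcal I[\phi]$ extends to $\mathcal H$ and belongs to both direct sums of Lemma B.1, with*
$$\Pi_z\mathcal I[\phi]=\sum_{z(y)=z}\mathcal I[P_y\phi],\qquad\bar\Pi_z\mathcal I[\phi]=\sum_{z(y)=z}\mathcal I[\bar P_y\phi],$$
$$M\mathcal I[\phi]=(-1)^{s-1}\mathcal I[U_*(1-P_0)\phi].$$

*Proof.* Fix a critical $y\ne0$, with support $S$ and level $z$. The range of $P_y$ is spanned by the elements
$$\phi=U^m\prod_{j\in S}(1+U_j^{-1}),\qquad\text{where }(-1)^{m_j}y_j\ge0\text{ and }(-1)^{m_j}w_j\ge0\text{ for all }j.$$
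Fix such an element and put
$$\mathcal C=\{v\in\mathbb R^s_0:(-1)^{m_j}v_j>0\text{ for }j\notin S\}.$$
On this cone $w^\top v\ge0$.

For $-2\pi<\arg t<0$, let $\zeta=t^{-1/2}$, so that $0<\arg\zeta<\pi$. With $\operatorname{Log}$ the principal branch, set
$$\ell_j(\zeta,v)=i\pi m_j+\begin{cases}\log|o_j|+\operatorname{Log}(1+\zeta v_j/o_j)&j\in S,\\\log|v_j|+\operatorname{Log}\zeta&j\notin S.\end{cases}$$
Then $e^{\ell}=o+\zeta v$ coordinatewise. Define
$$f(t)=e^{-zt}\,\zeta^{s-1}\int_{\mathcal C}\rho(\ell(\zeta,v))\exp\bigl(-2z\,w^\top v/\zeta-Q(v)\bigr)\,dv.$$
By (3) and dominated convergence, $f$ is holomorphic and extends continuously to both boundary rays. On each ray we substitute $a=o+\zeta v$ and use (6).

- At $\arg\zeta=0$, a negative value of $1+\zeta v_j/o_j$ has argument $-\pi$. Hence $f=\mathcal I[\phi]$ on the ray $\arg t=0$.
- At $\arg\zeta=\pi$, a negative value has argument $+\pi$, and each $\ell_j$ with $j\notin S$ has gained $i\pi$. Hence $f(e^{-2\pi i}t)=(-1)^{s-1}\mathcal I[U_*\phi](t)$ for $t>0$.

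A holomorphic function with zero boundary values on a segment vanishes, by Schwarz reflection. So $f$ continues $\mathcal I[\phi]$ analytically through one clockwise turn, and the result is $(-1)^{s-1}\mathcal I[U_*\phi]$.

If $|t|\ge1$ and $-\pi\le\arg t\le0$, then $|\zeta|\le1$ and $\operatorname{Re}(1/\zeta)\ge0$. Hence $e^{zt}f(t)$ is bounded there.

By Lemma C.2, a general $\mathcal I[\phi]$ is a linear combination of such functions, so the continuation can be iterated. The antilinear involution $\phi\mapsto\phi^*$ given by $U^m\mapsto U^{-m}$ conjugates $P_y$ to $\bar P_y$ and satisfies $\mathcal I[\phi^*](t)=\overline{\mathcal I[\phi](\bar t)}$. This gives the counterclockwise continuation and the barred statement. ∎

### C.3 Operators That Shift the Scores

Define
$$F_z=\Pi_z\bar\Pi_zM,\qquad B_{z,k}=(1-M^2)F_z^{2k}\Pi_z\qquad(z\in\mathbb R,\ k\in\mathbb N).$$
These operators do not depend on $\theta$. For $y\in\mathcal Y$ put
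$$b_y=\prod_{j:\,y_j>0}(1-T_j^{-1})\prod_{j:\,w_j<0}T_j^{-1},\qquad b_{z,k}=\sum_{y\in\mathcal Y:\ z(y)=z}b_y\,T^{k\,u(y)}.$$

**Proposition C.4.** *For $p\in\mathbb C[T^{\pm1}]$, we have $B_{z,k}\mathcal I[p]=\mathcal I[b_{z,k}\,p]$.*

*Proof.* Let $\phi\in\operatorname{ran}P_y$, where $y\ne0$ and $z(y)=z$.

*Step 1: the operator $F_z$.* Let $y'\ne y$ have level $z$. By Lemma C.1, some $j$ has $y_jw'_j<0$. In that variable $U_*\phi$ lies in $\operatorname{ran}\bar E_\sigma$, with $\sigma=\operatorname{sgn}y_j$, while $\bar P_{y'}$ acts as $1-\bar E_\sigma$. So $\bar P_{y'}U_*\phi=0$.

Some index also has $y'_jw_j<0$. Since $E_\sigma(1-\bar E_\sigma)=0$ for both signs, this gives $P_{y'}\bar P_y=0$. By Lemma C.3,
$$F_z\mathcal I[\phi]=(-1)^{s-1}\mathcal I[P_y\bar P_yU_*\phi].$$

We apply the three operators one variable at a time.

- If $y_j\ne0$: $\ U^m+U^{m-1}\mapsto U^{m+1}+U^m\mapsto U^{m+1}+U^m\mapsto U^m+U^{m-1}$.
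- If $w_j\ne0$: $\ U^m\mapsto U^{m+1}\mapsto-U^{m+2}\mapsto-U^{m+2}$.
- Otherwise the composite is multiplication by $U$.

So $F_z\mathcal I[\phi]=\pm\mathcal I[U^{u(y)}\phi]$, with a sign depending only on $y$, and $U^{u(y)}\phi\in\operatorname{ran}P_y$. Consequently
$$F_z^2\mathcal I[\phi]=\mathcal I[T^{u(y)}\phi].\tag{7}$$

*Step 2: the operator $1-M^2$.* Since $P_0\phi=0$, Lemma C.3 gives $M^2\mathcal I[\phi]=\mathcal I[U_*(1-P_0)U_*\phi]$. Multiplication by $U_*^2$ does not change $\mathcal I$, so
$$(1-M^2)\mathcal I[\phi]=\mathcal I[U_*^{-1}P_0U_*\phi].\tag{8}$$
In each variable, $U_*^{-1}P_0U_*$ fixes $U^m$ for even $m$ and sends it to $-U^{m-1}$ for odd $m$.

*Step 3: conclusion.* For $p\in\mathbb C[T^{\pm1}]$ we have $P_yp=p\cdot P_y1$. This is zero if $y$ has a negative entry. For $y\in\mathcal Y$,
$$P_y1=\prod_{y_j>0}(1+U_j^{-1})\prod_{w_j<0}(-U_j^{-1}),$$
and $U_*^{-1}P_0U_*$ maps this to $b_y$. Combining Lemma C.3 with (7) and (8) proves the proposition. ∎

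### C.4 Recovering the Covariances

For $d\ge1$, let $R_d(\nu)$ be the polynomial obtained from $Q(a)^d$ by replacing each power $a_j^l$ with $\nu_j(\nu_j+1)\cdots(\nu_j+l-1)$. Its part of top degree $2d$ is $Q(\nu)^d$.

**Lemma C.5.** *Let $p\in\mathbb C[T^{\pm1}]$ be divisible by $\prod_j(1-T_j)$. Then $p(e^{2\pi\xi})R_d(-i\xi)$ is admissible, and*
$$(-1)^d\,\mathcal I[p]^{(d)}(0)=\frac c{(2d-1)!}\,\mathbb E_{\xi\sim N(0,L)}\Bigl[p(e^{2\pi\xi})R_d(-i\xi)\prod_j\Gamma(-i\xi_j)\Bigr].$$

*Proof.* For $a$ in the open simplex and $k\in\mathbb Z^s$,
$$\rho(\log a+2\pi ik)=c\,\mathbb E\Bigl[e^{2\pi k^\top\xi}\prod_ja_j^{-i\xi_j-1}\Bigr].$$
Insert $\prod_ja_j^\varepsilon$, with $0<\varepsilon\le1$, in the integral that gives the left side. By Fubini's theorem, Dirichlet's integral and $\sum_j\xi_j=0$, the result is
$$\frac c{\Gamma(2d+s\varepsilon)}\,\mathbb E\Bigl[p(e^{2\pi\xi})R_d(\varepsilon\mathbf 1-i\xi)\prod_j\Gamma(\varepsilon-i\xi_j)\Bigr].$$
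For $0\le\varepsilon\le1$ we have $|\Gamma(\varepsilon-ix)|\le\Gamma(1+\varepsilon)/|x|\le1/|x|$. Divisibility gives $|p(e^{2\pi\xi})|\le Ce^{C|\xi|}\prod_j|\xi_j|$. These bounds prove admissibility and justify letting $\varepsilon\to0$. ∎

Let $r_z$ be the number of elements of $\mathcal Y$ at level $z$, and let $z_1\le\dots\le z_r$ be these levels with multiplicity. For $k\in\mathbb N^r$ put
$$D_k=\prod_{z:\,r_z>0}\det\bigl(b_{z,\,k_l+l'}\bigr)_{l:\,z_l=z;\ \ 0\le l'<r_z}.\tag{9}$$
A *listing* is an enumeration $\mathbf y=(y^1,\dots,y^r)$ of $\mathcal Y$ with $z(y^l)=z_l$. Expand each determinant by multilinearity in its rows. Terms that repeat an element of $\mathcal Y$ vanish, and the others are Vandermonde determinants. Thus
$$D_k=\sum_{\mathbf y}p_{\mathbf y}\,T^{A_{\mathbf y}k},\qquad p_{\mathbf y}=\prod_{y\in\mathcal Y}b_y\prod_{l<l',\ z_l=z_{l'}}\bigl(T^{u(y^{l'})}-T^{u(y^l)}\bigr),\tag{10}$$
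where $A_{\mathbf y}$ has columns $u(y^l)$. By Lemma C.1, $(L,A_{\mathbf y})$ is a template and $p_{\mathbf y}(e^{2\pi\xi})\not\equiv0$ on $\mathbb R^s_0$. Since $\mathcal Y$ contains all vertices, $p_{\mathbf y}$ is divisible by $\prod_j(1-T_j)$.

From now on, primes refer to a second parameter $\theta'$.

**Lemma C.6.**

1. *$\mathcal I[D_k]\not\equiv0$ for some $k$.*
2. *Suppose $r_z=r'_z$ for all $z$, and $\mathcal I[D_k]=\mathcal I'[D'_k]$ for all $k$. Then $s=s'$, and $(L,G)$ and $(L',G')$ differ by a permutation.*

*Proof.* Assume either the hypothesis of part 2 or that part 1 fails. By (10), a signed sum of terms $\mathcal I[p_{\mathbf y}T^{A_{\mathbf y}k}]$ then vanishes for all $k$. Listings of $\theta$ have sign $+$. Listings of $\theta'$ have sign $-$, and they are absent if we are assuming that part 1 fails.

Relabeling the tokens within a term does not change its value. Do this so that equivalent templates become equal. Write $G_{\mathbf y}$, $Q_{\mathbf y}$, $R_{d,\mathbf y}$ for the relabeled data.

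Fix a listing $\mathbf y_0$ of $\theta$, and consider the terms that share its template $(L,A)$. They have the same constant $c$. Differentiate the vanishing sum $d$ times at $t=0$. Lemmas C.5 and B.3 show that these terms satisfy
$$\sum_{\mathbf y}\pm\,p_{\mathbf y}(e^{2\pi\xi})R_{d,\mathbf y}(-i\xi)=0\qquad(\xi\in\mathbb R^s_0).$$
Distinct exponentials are linearly independent over polynomials, so we may keep only the polynomial parts of degree $2d$:
$$\sum_{\mathbf y}\pm\,p_{\mathbf y}(e^{2\pi\xi})\,Q_{\mathbf y}(\xi)^d=0\qquad(d\ge1).$$

Choose $\xi\ne0$ at which $p_{\mathbf y_0}(e^{2\pi\xi})\ne0$ and distinct restrictions $Q_{\mathbf y}|_{\mathbb R^s_0}$ take distinct values. These values are positive. By invertibility of the Vandermonde matrix,
$$\sum_{\mathbf y:\ Q_{\mathbf y}=Q_{\mathbf y_0}\text{ on }\mathbb R^s_0}\pm\,p_{\mathbf y}(e^{2\pi\xi})=0.\tag{11}$$

By Lemma C.1, every term of (11) has $(G_{\mathbf y})_{jj}=\max\{z_l:A_{jl}<2\}$. These terms also share the values $Q_{\mathbf y}(e_j-e_{j'})$. Hence $G_{\mathbf y}=G_{\mathbf y_0}$.

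The matrix $A$ specifies the support of each $y^l$, so these terms have the same listing and the same $p_{\mathbf y}$. Therefore (11) contains equally many terms of each sign. In particular it contains a listing of $\theta'$. This is a contradiction if part 1 fails, and it proves part 2. ∎

**Proposition C.7.** *If $\Phi=\Phi'$, then $s=s'$, and $(L,G)$ and $(L',G')$ differ by a permutation.*

*Proof.* Apply the same products of operators $B_{z,k}$ to $\mathcal I[1]=\mathcal I'[1]$. By Proposition C.4, the value of $\mathcal I$ on any polynomial in the $b_{z,k}$ equals the value of $\mathcal I'$ on the same polynomial in the $b'_{z,k}$.

Use the polynomial (9). If $r'_z<r_z$ for some $z$, the primed $r_z\times r_z$ matrix has rank at most $r'_z$, so its determinant is zero. Then $\mathcal I[D_k]=0$ for all $k$, contrary to part 1 of Lemma C.6. By symmetry $r_z=r'_z$ for all $z$, and part 2 applies. ∎

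### C.5 Recovering the Number of Heads

*Proof of Theorem 3.1.* Equivalent parameters clearly give the same law. Conversely, suppose the laws agree. By (2), $\Phi^H=(\Phi')^{H'}$. The two sides are Laplace transforms of laws whose supports have maxima $Hz_*$ and $H'z'_*$. These maxima are therefore equal; call their value $z_0$.

Every function $f=\mathcal I[\phi]$ has components only at levels at most $z_*$. Levels add under multiplication, so
$$\Pi_{z_0}(f^H)=(\Pi_{z_*}f)^H,\qquad\bar\Pi_{z_0}(f^H)=(\bar\Pi_{z_*}f)^H,\qquad M(f^H)=(Mf)^H.$$
The same identities hold for $\theta'$.

Put $f_k=F_{z_*}^{2k}\Pi_{z_*}\Phi$ and $g_k=(1-M^2)f_k=\mathcal I[b_{z_*,k}]$. The function $g_k$ is entire, so $Mg_k=g_k$ and $M^{2l}f_k=f_k-lg_k$. Applying $M^{2l}F_{z_0}^{2k}\Pi_{z_0}$ to $\Phi^H=(\Phi')^{H'}$ gives
$$(f_k-lg_k)^H=(f'_k-lg'_k)^{H'}\qquad(k,l\in\mathbb N).\tag{12}$$

Some $g_k$ is nonzero. Indeed, every term in the expansion of (9) contains a factor of the form $b_{z_*,k}$. If all $g_k$ vanished, Proposition C.4 would make $\mathcal I$ vanish on all these terms, contrary to Lemma C.6.

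Evaluate (12) at a point $t$ with $g_k(t)\ne0$. The left side is a polynomial in $l$ of degree $H$. The right side is constant or has degree $H'$. Hence $H=H'$.

Since $\Phi$ and $\Phi'$ are positive on the real axis, it follows that $\Phi=\Phi'$. Proposition C.7 completes the proof, because $K=HG$ and $J\Sigma J$ is the Moore–Penrose inverse of $L$. ∎

### C.6 Proof of Corollary 3.2

We use two published results.

- [Son02] Let $X$ be an $r$-dimensional real-analytic manifold, and let $\varphi:X\times\mathbb R\to\mathbb R$ be real analytic. Then there are $2r+1$ points of $\mathbb R$ such that, for all $x,x'\in X$, agreement of $\varphi(x,\cdot)$ and $\varphi(x',\cdot)$ at these points implies agreement everywhere.
- Łojasiewicz's inequality [BM88]. If $f$ is real analytic on an open subset of Euclidean space and has a zero, then on each compact subset $\operatorname{dist}(x,f^{-1}(0))\le C|f(x)|^{\gamma'}$ for some $C,\gamma'>0$.

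The function $\varphi_\Lambda(\lambda)$ is real and jointly analytic. To see this, note that $c$, $L$ and $G$ are analytic in $\Lambda$. For nearby complex parameters $\operatorname{Re}L$ remains positive definite on $\mathbb R^s_0$, so the integrand of $\Phi$ stays uniformly bounded on the simplex.

The first result, with $r=s(s+1)/2$, supplies the points $\lambda_l$. Put
$$f(\Lambda,\Lambda')=\sum_l\bigl(\varphi_\Lambda(\lambda_l)-\varphi_{\Lambda'}(\lambda_l)\bigr)^2.$$
On $f^{-1}(0)$ the two laws agree. By Theorem 3.1, the Lipschitz function $\min_{\mathsf P}\|\Lambda'-\mathsf P\Lambda\mathsf P^\top\|$ vanishes there, so it is at most a constant times the distance to $f^{-1}(0)$. Łojasiewicz's inequality on $\mathcal K\times\mathcal K$ gives the claim. ∎
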